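\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{sp}
\allowdisplaybreaks

\title{Curved ridge functions and the uniform approximation power of periodic convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic CNN is a ReLU network with one channel, circular convolutions, and width equal to the input dimension $d$. We study the locally uniform limits of such networks when the depth is unrestricted. We prove that they include all ridge functions along a curved family of directions, as soon as one discrete Fourier mode of these directions stays on a fixed ray. For periodic families with a dense orbit this condition is also necessary. All continuous functions that increase along a vector $u$ are approximable if and only if the discrete Fourier transform of $u$ has a zero. We also classify the approximable sums of ridge functions with independent directions and periodic slopes. It follows that one linear skip connection makes periodic CNNs universal in the uniform norm, while without it they are strictly weaker than fully connected networks of the same width, whatever their depth. The Fourier support of the target does not decide the matter: for $\lambda>0$, the function $\cos(2\pi x_0+\lambda\sum_{k\ge1}\sin 2\pi x_k)$ is approximable exactly when $\lambda\le1$.
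\end{abstract}

\section{Introduction}

A convolutional layer has far fewer parameters than a fully connected layer of the same size, and one hopes that depth makes up for the difference. This is known when the network has spare room, in the form of a growing width \cite{zhou} or, for equivariant targets, additional channels \cite{pv,lls}. The \emph{periodic CNN} of Liu \cite{liu} has no spare room: each layer is one circular convolution on the $d$ input sites, followed by a bias and a ReLU. It therefore isolates the question: \emph{how much of the power lost to weight sharing can depth alone recover?}

Liu proposed that periodic CNNs approximate ridge functions of $d-1$ variables but not those of fewer variables, the obstruction being a lattice of frequencies. The negative statement does not hold for this architecture. A function of fewer variables is also a function of $d-1$ variables, and the lattice argument identifies the discrete Fourier transform on the sites with the Fourier series of the target. There is nevertheless a spectral boundary, of a different kind.

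Call a function \emph{approximable} if periodic CNNs converge to it uniformly on compact sets. Our main result is that \textbf{the ridges of an approximable function may bend freely in all Fourier modes but one, and in general one mode has to stay straight.} For every $d\ge2$ we prove three sharp forms of this statement.
\begin{enumerate}
\item Let $X$ be a vector field transversal to a hyperplane. If one Fourier mode of $X$ stays on a fixed ray, every continuous function that is constant along $X$ is approximable. If $X$ is periodic with a dense orbit, the converse holds (Theorems~\ref{thm:pos} and~\ref{thm:neg}).
\item All continuous functions that are nondecreasing along $u\ne0$ are approximable if and only if $\widehat u$ has a zero (Corollary~\ref{cor:iff}).
\item A sum of ridge functions with independent directions and periodic slopes is approximable if and only if it is constant along some direction, or nondecreasing along some $u\ne0$ for which $\widehat u$ has a zero (Theorem~\ref{thm:sums}).
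\end{enumerate}

The results have two consequences. First, ReLU networks of width $d$ are not uniformly universal, even when fully connected \cite{hs}. Yet periodic CNNs become universal once a multiple of a single input coordinate is added to the output (Corollary~\ref{cor:mono}). Second, fully connected networks of width $d$ need none of the spectral conditions in 1 and 2, so weight sharing causes a loss that no depth repairs. We do not describe the whole closure, and we obtain no bound on the depth.

We use the description of a narrow ReLU layer by projections onto half-spaces, as in \cite{kmp,vll}. In a periodic CNN the half-space dictates the direction of projection. The main new step, Lemma~\ref{lem:markers}, is a recursion showing that long products of these rigid projections regain the missing freedom when the normal has a vanishing Fourier coefficient. The Lie bracket method that follows is standard in control theory and was applied to deep networks in \cite{clt}. Our lower bounds refine the unbounded level set argument of Hanin and Sellke \cite{hs}. Earlier results at width $d$ do not give these theorems. They concern $L^p$ approximation with full weight matrices \cite{kmp}, invertible activations \cite{hwang}, or circulant layers interleaved with trainable diagonal matrices \cite{hp,anca}.

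Ridge functions $g(Ax)$, with $A$ of rank less than $d$, are the functions that are constant along a family of parallel lines; see \cite{pinkus} for their theory. Replacing the lines by curves gives a class that is no longer tied to fewer linear variables, and this class is our main object.

Section 2 sets up the architecture and reduces it to projections. Section 3 proves the approximation and impossibility theorems and works out an example. Section 4 lists open questions.

\section{Periodic CNN Architecture}

We first fix the notation for Fourier modes and curved ridges, and then put the network into a geometric normal form.

\subsection{Prelims}

Let $d\ge2$, index the coordinates of $\R^d$ by $\Z_d$, and let $e_k$ be the standard basis. The activation is $\sigma(t)=t_+=\max\{t,0\}$, applied componentwise. For $x\in\R^d$ put
\[
\widehat x(\xi)=\sum_{k\in\Z_d}x_ke^{-2\pi ik\xi/d},\qquad \spec(x)=\{\xi\in\Z_d:\widehat x(\xi)\ne0\}.
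\]
We say that $x$ has \emph{full spectrum} if $\spec(x)=\Z_d$, and a \emph{spectral zero} otherwise. The \emph{mode} $V_\xi=\{x:\spec(x)\subset\{\xi,-\xi\}\}$ has dimension one or two, and $\R^d$ is the orthogonal sum of the distinct modes. Let $P_\xi$ be the orthogonal projection onto $V_\xi$. Thus $\widehat u(\xi)=0$ means $u\perp V_\xi$.

For $a\ne0$, let $a^\dagger\in\R^d$ have Fourier transform $1/\overline{\widehat a}$ on $\spec(a)$ and $0$ elsewhere. Then $a^{\dagger\dagger}=a$, and
\begin{equation}\label{eq:dagger}
x\cdot a^\dagger=\frac1d\sum_{\xi\in\spec(a)}\frac{\widehat x(\xi)}{\widehat a(\xi)},\qquad
P_\xi a^\dagger=\frac{P_\xi a}{|\widehat a(\xi)|^2}\quad(\xi\in\spec(a)).
\end{equation}

\begin{defn}
A vector field $X:\R^d\to\R^d$ is \emph{transversal} if it is bounded and Lipschitz, and $\theta\cdot X\ge1$ everywhere for some $\theta\in\R^d$. A \emph{curved ridge function along $X$} is a continuous function that is constant on every integral curve of $X$. The field has a \emph{straight mode} if there are $\xi$ and a unit vector $a\in V_\xi$ such that $P_\xi X(x)\in[0,\infty)\,a$ for all $x$.
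\end{defn}

The integral curve of a transversal field through $x$ meets $\theta^\perp$ in exactly one point $\Phi(x)$, which depends continuously on $x$. The curved ridge functions are the functions $g\circ\Phi$ with $g$ continuous. Constant fields have a straight mode, and they give the ridge functions of $d-1$ linear variables.

\subsection{Periodic CNN}

\begin{defn}
Fix a filter length $s\ge2$. A \emph{periodic CNN} of depth $J$ is given by $h^{(0)}(x)=x$ and
\[
h^{(j)}=\sigma\big(T^{(j)}h^{(j-1)}-b^{(j)}\big),\qquad (T^{(j)}h)_i=\sum_{k=0}^sw^{(j)}_kh_{i-k},\qquad 1\le j\le J,
\]
with $b^{(j)}\in\R^d$. The hypothesis space $\mathcal H$ consists of all functions $c\cdot h^{(J)}$, with $c\in\R^d$ and $J$ arbitrary. A function is \emph{approximable} if it is a uniform limit of elements of $\mathcal H$ on every compact subset of $\R^d$.
\end{defn}

In \cite{liu} the middle entries of each bias are tied together. The next lemma shows that neither this restriction nor the value of $s$ affects approximability.

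\begin{defn}
A \emph{cut} with normal $a$ and direction $v$, where $a\cdot v=1$, is a map
\[
x\longmapsto x-(a\cdot x-\beta)_+\,v.
\]
It is \emph{periodic} if $a$ has full spectrum and $v=a^\dagger$. We write $\mathcal S$ for the set of locally uniform limits of finite compositions of periodic cuts.
\end{defn}

The set $\mathcal S$ is closed under composition, locally uniform limits, and conjugation by translations.

\begin{lem}[Normal form]\label{lem:normal}
A function is approximable if and only if it is a locally uniform limit of functions $\ell\circ G$, where $\ell$ is affine and $G$ is a finite composition of periodic cuts. Filters with $s=2$ and biases that are constant off the site $0$ suffice.
\end{lem}

\begin{proof}
Suppose that a feature map has the form $CG+r$, with $C$ an invertible circulant matrix and $r$ constant. Put $a=-C^\top e_k$. Diagonalizing $C$ shows that $a$ has full spectrum and $a^\dagger=-C^{-1}e_k$. Hence applying $\sigma$ to coordinate $k$ gives
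\begin{equation}\label{eq:relu}
CG+r+(a\cdot G-r_k)_+e_k=C\big(G-(a\cdot G-r_k)_+a^\dagger\big)+r.
\end{equation}
By induction, a network with invertible matrices $T^{(j)}$ computes some $\ell\circ G$. Any other network is a locally uniform limit of such networks, by perturbing $w_0^{(j)}$.

Conversely, work on a compact set. A layer with a very negative constant bias acts affinely there. As in \cite{zhou}, factoring a real polynomial into factors of degree at most two writes any invertible circulant as a product of filters with $s=2$. So we can replace $C$ by any invertible circulant without changing $G$. To append a periodic cut, arrange that $-C^\top e_0=a$. Then use the identity filter with a bias that makes $r_0=\beta$ and keeps the other coordinates positive, and apply \eqref{eq:relu}.

Finally take $c=2e_0-e_1$, which has full spectrum. As $C$ varies, $C^\top c$ runs through the dense set of vectors of full spectrum. Raising coordinate $0$, or raising all the others, adds any desired constant to the output.
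\end{proof}

\section{Main Result}

We prove the positive results first, then the matching impossibility results, and finish with a family of targets that crosses the boundary.

\subsection{Approximation of curved ridge functions}

The plan is to flatten the input domain onto a hyperplane along the given curves and then to compute the profile. We begin with the second task.

\begin{lem}[Functions on a hyperplane]\label{lem:hyper}
Let $G\in\mathcal S$ map a compact set $\Omega$ into a hyperplane $H$, and let $g\in C(H)$. Then $g\circ G$ is a uniform limit on $\Omega$ of elements of $\mathcal H$.
\end{lem}

\begin{proof}
Choose $a$ of full spectrum with $a^\dagger$ not parallel to $H$. A periodic cut with very negative $\beta$ maps $G(\Omega)$ injectively into $\{a\cdot x=\beta\}$, so we may assume that $H$ is this hyperplane. Write points as $z+ta^\dagger$ with $z\in H$.

Hanin and Sellke \cite{hs} proved that every continuous function on a compact subset of a Euclidean space is a uniform limit of \emph{max-min strings}. These are the functions $g_n$ obtained from $g_0=0$ by steps $g_j=\min(g_{j-1},\ell_j)$ or $g_j=\max(g_{j-1},\ell_j)$ with $\ell_j$ affine. Fix such a string.

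For small $\eps>0$ there is a periodic cut onto $\{\pm(t-\eps\ell_j(z))\le0\}$, and its direction is $\pm a^\dagger+O(\eps)$. In the coordinates $(z,t')$ with $t'=t/\eps$, it converges locally uniformly to $(z,t')\mapsto(z,\min(t',\ell_j(z)))$ for the upper sign, and to the same map with $\max$ for the lower sign. Compose these cuts and read off the affine function $t/\eps$. The result converges to $g_n$, and Lemma~\ref{lem:normal} applies.
\end{proof}

The flattening rests on a problem in a plane, with horizontal coordinate $z$ and height $y$. Fix $p,q>0$ with $p+q=1$. For an affine function $\ell(z)$ of slope $\ell'\ne0$, define the \emph{planar cut}
\[
\pi_\ell(z,y)=\big(z+qE/\ell',\ y-pE\big),\qquad E=(y-\ell(z))_+.
\]
It retracts the plane onto $\{y\le\ell(z)\}$. When the line is nearly horizontal, the motion is nearly horizontal too. We shall show that products of these maps can nevertheless push a half-plane straight down.

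Fix $W>0$. A \emph{roof} is a continuous concave function $\rho$ on $[-W,W]$ with $\rho(\pm W)<0$, and $K_\rho$ is the set of points on or below its graph. A line $\ell$ is \emph{admissible} if $\ell'\ne0$ and $\ell>0$ on $[-W,W]$.

\begin{lem}[Clean cuts]\label{lem:clean}
Let $\rho$ be a roof and $\ell$ an admissible line. Some composition of at most three planar cuts fixes $K_{\min(\rho,\ell)}$ pointwise and sends every other point $(z,y)\in K_\rho$ to $(z',\ell(z'))$, where $z'$ is the point of the interval $\{\rho\ge\ell\}$ nearest to $z+q(y-\ell(z))/\ell'$. This \emph{clean cut} maps the graph of $\rho$ into the graph of $\min(\rho,\ell)$ and weakly preserves its left-to-right order.
\end{lem}

\begin{proof}
We may assume that $\ell'>0$ and that $\{\rho>\ell\}=(z_-,z_+)$ is not empty. The function $\psi(z)=z+q(\rho(z)-\ell(z))/\ell'$ is concave and fixes $z_\pm$. So $\min(\psi,z_+)$ is concave on $[z_-,z_+]$ with its maximum at $z_+$, and is therefore nondecreasing. This proves the last assertion.

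If $\psi\le z_+$ on $[z_-,z_+]$, use $\pi_\ell$ alone. Otherwise $\pi_\ell$ throws some points onto the line $\ell$ to the right of the corner $Q=(z_+,\ell(z_+))$. In that case $\psi$ has negative left derivative at $z_+$, so the left derivative of $\rho$ there is less than $-(p/q)\ell'$. Let $\tilde\ell$ be the line through $Q$ with slope $-\min(p/q,q/p)\,\ell'$. Then $\tilde\ell\ge\min(\rho,\ell)$.

The cut $\pi_{\tilde\ell}$ multiplies the horizontal offset from $Q$ of a thrown point by $p+q\ell'/\tilde\ell'$. This factor is zero if $p\ge q$. If $p<q$ it is negative, so the point now lies on $\tilde\ell$ and above $\ell$, and $\pi_\ell$ multiplies its offset by $p+q\tilde\ell'/\ell'=0$. In both cases $\pi_\ell\circ\pi_{\tilde\ell}\circ\pi_\ell$ has the required form.
\end{proof}

Because the order is preserved, it will be enough to control finitely many points of the roof. Fix disjoint open intervals $I_1<\dots<I_N$ in $[-W,W]$. A \emph{state} $(\rho,\mathbf z)$ consists of a roof and positions $z_i\in I_i$. We call $(z_i,\rho(z_i))$ the $i$-th \emph{marker}. A \emph{move} is a clean cut after which every marker is still over its own interval.

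Give the roofs the uniform norm. For a fixed line, the outcome of the clean cut depends continuously on the state. Indeed, if $\rho(z_i)>\ell(z_i)$, the endpoints of $\{\rho\ge\ell\}$ vary continuously by concavity. If not, the displacement of the marker is small for nearby states, since it is always at most $q(\rho-\ell)_+(z_i)/|\ell'|$.

Write $\Sigma\Rightarrow\Sigma'$ if the state $\Sigma'$ is a limit of states obtained from $\Sigma$ by finitely many moves. A sequence of lines that gives moves from one state also gives moves from all nearby states, with nearly the same outcome. Hence $\Rightarrow$ is transitive. It is also preserved under limits of $\Sigma'$.

\begin{lem}[Lowering the markers]\label{lem:markers}
Let $(\rho,\mathbf z)$ be a state and let $c\ge0$. Call a marker \emph{active} if its height exceeds $c$. For each active marker choose $z_i^*\in I_i$ with $\rho(z_i^*)\ge c$, and put $z_i^*=z_i$ for the others. Then
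\[
(\rho,\mathbf z)\Rightarrow(\min(\rho,c),\mathbf z^*).
\]
\end{lem}

\begin{proof}
We use induction on the number $n$ of active markers. For $n=0$, cut along $c+\eta(z+2W)$ and let $\eta\downarrow0$. Now let $n\ge1$.

\emph{Step 1: tracks.} Let $c_0>c$ be the least height of an active marker. By the induction hypothesis at level $c_0$, we may assume that $\max\rho=c_0$ and that all active markers have height $c_0$.

Choose $m$ with $(1-p/2)^m\le1/3$. Let $\eps>0$ be so small that $I_i$ contains the closed $2^m\eps$-neighbourhood of the segment from $z_i$ to $z_i^*$, for every $i$. Choose $\lambda\in[1/2,1)$ with $2W(1-\lambda^2)<\lambda^2\eps$, and put
\[
c_k=c+\lambda^k(c_0-c),\qquad z_i^k=z_i^*+\lambda^k(z_i-z_i^*),\qquad \kappa_k=\frac{c_k-c_{k+2}}{\eps}.
\]
For an active marker, the points $(z_i^k,c_k)$ lie on the segment from $(z_i,c_0)$ to $(z_i^*,c)$. We call this segment its \emph{track}. It lies in $K_\rho$. The choice of $\lambda$ gives:
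\begin{enumerate}
\item[(a)] $|z_i^{k+2}-z_i^k|\le\eps$;
\item[(b)] a line with $|\ell'|\le\kappa_k$ that is at least $c_{k+2}$ somewhere on $[-W,W]$ exceeds $c$ on all of $[-W,W]$.
\end{enumerate}
All the lines named below exceed $c$ on $[-W,W]$. So they are admissible, and they change neither $\min(\rho,c)$ nor the inactive markers. We proceed in stages $k=0,1,\dots$, and stage $k$ lowers the top of the roof from $c_k$ to $c_{k+1}$.

\emph{Step 2: one active marker.} Suppose that it is at $(z_i^k,c_k)$. Cut along the two lines through it with slopes $\pm\kappa_k$. It does not move, and the roof now reaches $c_{k+1}$ only within distance $\eps$ of $z_i^k$. Cut along $c_{k+1}+\eta(z+2W)$ and let $\eta\downarrow0$ along a subsequence. In the limit the roof has a flat top at height $c_{k+1}$, which lies over $I_i$ and carries the marker. By concavity this top contains $(z_i^{k+1},c_{k+1})$.

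A line through that point, of small slope and passing below the marker, multiplies the marker's horizontal distance from $z_i^{k+1}$ by $p$. As the slope tends to zero, the roof is left unchanged. Repeating this and passing to the limit puts the marker at $(z_i^{k+1},c_{k+1})$. Letting $k\to\infty$ proves the case $n=1$.

\emph{Step 3: parking.} Let $n\ge2$. Suppose that the top of the roof is at $c_k$ and that the rightmost active marker is at $(z_i^k,c_k)$. Let $\ell_j$ be the line of slope $-2^{-j}\kappa_k$ through $(z_i^k+\eps,c_{k+2})$. The marker lies on $\ell_0$. Cut along $\ell_1,\dots,\ell_m$ in turn.

If the marker is on $\ell_{j-1}$ at height $c_{k+2}+t$, it is $t/2$ above $\ell_j$. The clean cut moves it weakly to the left, onto $\ell_j$, at height at most $c_{k+2}+(1-p/2)t$. Since $\lambda\ge1/2$, we have $(c_k-c_{k+2})/3\le c_{k+1}-c_{k+2}$. So the final height of the marker lies in $(c_{k+2},c_{k+1}]$.

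Each $\ell_j$ exceeds $c_k$ to the left of $z_i^k-2^m\eps$. Hence the marker stays within $2^m\eps$ of $z_i^k$, and the other markers and their tracks are untouched. By (a) and (b), each $\ell_j$ passes on or above $(z_i^{k+2},c_{k+2})$ and $(z_i^*,c)$. So the part of this marker's own track at heights $\le c_{k+2}$ also remains under the roof.

We call this operation \emph{parking}. The leftmost active marker is parked symmetrically.

\emph{Step 4: alternation.} At stage $k$, park the rightmost active marker if $k$ is even, and the leftmost if $k$ is odd. At most $n-1$ markers are then higher than $c_{k+1}$. Apply the induction hypothesis at level $c_{k+1}$ to send them to the points $(z_i^{k+1},c_{k+1})$.

This includes the marker parked at stage $k-1$: by Step 3 it is higher than $c_{k+1}$, and its track is intact at that level. It is therefore back on its track, ready to be parked at stage $k+1$.

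As $k\to\infty$, the roofs converge to $\min(\rho,c)$, while each marker stays within $2^m\eps$ of a point that tends to $z_i^*$. Since $\eps$ can be arbitrarily small, the lemma follows.
\end{proof}

\begin{prop}[Planar flows]\label{prop:planar}
Let $\phi:\R\to\R$ be Lipschitz, and let $\varphi_t$ be the flow of $\dot z=\phi(z)$. The map $(z,y)\mapsto(\varphi_{y_+}(z),\min(y,0))$ is a locally uniform limit of finite compositions of planar cuts.
\end{prop}

\begin{proof}
We work on $[-M,M]^2$. Fix $\delta>0$ and put $\zeta_i(y)=\varphi_{-y}(i\delta)$ for $|i|\le n$ and $0\le y\le M$. Take $n$ so large that $\zeta_{1-n}<-M$ and $\zeta_{n-1}>M$. Choose $W$ and a roof $\rho$ with maximum $M$, equal to $M$ over all values of the $\zeta_i$. Choose levels $M=t_0>\dots>t_m=0$ so close together that, for each $j$, the sets $\zeta_i([t_{j+1},t_j])$ have disjoint open neighbourhoods $I_i^j$.

Start with markers at $(\zeta_i(M),M)$. In round $j$, apply Lemma~\ref{lem:markers} with the intervals $I_i^j$, the level $t_{j+1}$ and the targets $\zeta_i(t_{j+1})$. By continuity, for any $\eta>0$ we obtain one finite sequence of clean cuts with two properties. During round $j$ the markers stay over the intervals $I_i^j$. Each round ends within $\eta$ of its ideal state.

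Consider a point $(z,y)\in[-M,M]^2$ that is first moved in round $j$. Then $y>0$ and $t_{j+1}-\eta\le y\le t_j+\eta$. If $\eta$ is small, it follows that $\zeta_i(y)\in I_i^j$ for all $i$. Choose $i$ with $\zeta_i(y)\le z\le\zeta_{i+1}(y)$. Throughout round $j$, the value $z$ lies between markers $i-1$ and $i+2$.

The first cut that moves the point puts it on the roof. Horizontally it lands between $z$ and the image of the roof point above $z$. That image is also between the two markers, by Lemma~\ref{lem:clean}. So the point lands between them, and it stays between them from then on. Its final position is in $[(i-1)\delta-\eta,(i+2)\delta+\eta]\times[0,\eta]$, whereas $\varphi_y(z)\in[i\delta,(i+1)\delta]$.

A point that is never moved has $y\le\eta$. In all cases the error is at most $2\delta+O(\eta)$.
\end{proof}

\begin{thm}\label{thm:pos}
Let $X$ be a transversal vector field with a straight mode. Then every curved ridge function along $X$ is approximable.
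\end{thm}

\begin{proof}
Let $\xi$ and $a$ be as in the definition of a straight mode. Put $U=V_\xi^\perp\ne\{0\}$ and $H=a^\perp$. If $\dim V_\xi=1$, then $H=U$. Otherwise $H=U\oplus\R a'$ for a unit vector $a'\in V_\xi$. Write points as $x=\bar x+ya$ with $\bar x\in H$.

\emph{Step 1: normalization.} For small $\eps>0$, the field $X+\eps a$ is transversal to the same hyperplane as $X$. Its map $\Phi_\eps$ tends to $\Phi$ locally uniformly. Dividing it by $a\cdot X+\eps\ge\eps$ does not change its integral curves. So we may assume that $X=a-\widetilde Y$, where $\widetilde Y:\R^d\to U$ is Lipschitz.

\emph{Step 2: a space of available fields.} For a Lipschitz field $Y:H\to U$ define
\[
\Pi_Y(\bar x+ya)=\exp(y_+Y)(\bar x)+\min(y,0)\,a.
\]
Let $\mathcal L$ be the set of such $Y$ with $\Pi_{tY}\in\mathcal S$ for all $t\in\R$. Take levels $M=t_0>\dots>t_m=0$ and fields $Y_j\in\mathcal L$. By composing translates of the maps $\Pi_{Y_j}$, we get an element of $\mathcal S$ that lowers each point of $\{0\le y\le M\}$ to $H$, following $Y_j$ between heights $t_j$ and $t_{j+1}$. This gives three closure properties.

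First, $\mathcal L$ is a linear space. Alternating $2Y$ and $2Z$ on thin slabs converges to $\Pi_{Y+Z}$, by the Trotter formula.

Second, if $Y,Z\in\mathcal L$ are trigonometric polynomials, then their Lie bracket is in $\mathcal L$. Use $4\tau^{-1/2}$ times $Y,Z,-Y,-Z$ cyclically on slabs of thickness $\tau/4$. A full cycle equals $\exp(\tau[Y,Z])+O(\tau^{3/2})$ uniformly, and an incomplete first cycle moves a point by $O(\tau^{1/2})$. By Gronwall's inequality the total error is $O(\tau^{1/2})$.

Third, again by Gronwall's inequality, $\mathcal L$ contains every Lipschitz field that is a locally uniform limit of its elements.

\emph{Step 3: generators.} Call $b\in U$ \emph{regular} if its spectrum is all of $S=\Z_d\setminus\{\pm\xi\}$. Put $p=(\dim V_\xi)/d$ and $q=1-p$. For regular $b$ and $\ell'\ne0$, the vector $a-\ell'b$ has full spectrum, and
\[
(a-\ell'b)^\dagger=pa-b^\dagger/\ell',\qquad b\cdot b^\dagger=q.
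\]
Use the coordinates $x=ya+zb^\dagger/q+x''$ with $x''\perp a,b$. The periodic cut onto $\{y\le\ell(z)\}$ then acts as $\pi_\ell$ on $(z,y)$ and fixes $x''$. Proposition~\ref{prop:planar} gives
\begin{equation}\label{eq:gen1}
\phi(b\cdot\bar x)\,b^\dagger\in\mathcal L\qquad(b\text{ regular},\ \phi\text{ Lipschitz}).
\end{equation}
In particular, $\mathcal L$ contains all constant fields $v\in U$. This says that the cuts with normal $a$ and direction $a-v$ belong to $\mathcal S$. The argument applies to every unit vector of $V_\xi$ in place of $a$.

If $\dim V_\xi=2$, we also claim that
\begin{equation}\label{eq:gen2}
\phi(a'\cdot\bar x)\,v\in\mathcal L\qquad(v\in U,\ \phi\text{ Lipschitz}).
\end{equation}
By Step 2 it suffices to treat $\phi(t)=(t-\beta)_+$. Put $\nu=a+\tau^2a'$. For $c=M,M-\tau,\dots,0$, first project orthogonally onto $\{y\le c\}$. Then cut onto $\{\nu\cdot x\le c+\tau^2\beta\}$ with direction $\nu/|\nu|^2-v/\tau$. Both maps are in $\mathcal S$.

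On bounded sets, the second map moves a point of height $c$ by $\tau(a'\cdot x-\beta)_+v+O(\tau^2)$. It moves a lower point only if its height is $c-O(\tau^2)$, and then by $O(\tau)$; this happens at most once to each point. So the composition is an Euler scheme for the field in \eqref{eq:gen2}, and the claim follows as $\tau\to0$.

\emph{Step 4: all fields are available.} For $k\in H$, let $U_k$ be the linear space of all $v\in U$ such that the real and imaginary parts of $e^{ik\cdot\bar x}v$ lie in $\mathcal L$. Taking brackets gives
\begin{equation}\label{eq:bracket}
v\in U_b,\ v'\in U_{b'}\quad\Longrightarrow\quad(b'\cdot v)v'-(b\cdot v')v\in U_{b+b'}.
\end{equation}
Let $k\in U$ be regular, and let $\mu\in U$ be orthogonal to $U_k$. Apply \eqref{eq:bracket} with $v=b^\dagger$ and $v'=b'^\dagger$, where $b$ and $b'=k-b$ are regular. By \eqref{eq:dagger}, with all sums over $\eta\in S$,
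\[
\Big(\sum\frac{\widehat{b'}(\eta)}{\widehat b(\eta)}\Big)\Big(\sum\frac{\widehat\mu(\eta)}{\widehat{b'}(\eta)}\Big)
=\Big(\sum\frac{\widehat b(\eta)}{\widehat{b'}(\eta)}\Big)\Big(\sum\frac{\widehat\mu(\eta)}{\widehat b(\eta)}\Big).
\]
The Fourier transform identifies the complexification of $U$ with $\mathbb C^S$. So this is an identity of rational functions in independent variables $\widehat b(\eta)$. For $\eta\ne\eta'$, multiply by $\widehat b(\eta)\widehat{b'}(\eta')$ and let these two factors tend to zero. We get $\widehat k(\eta)\widehat\mu(\eta')=\widehat k(\eta')\widehat\mu(\eta)$, so $\mu$ is a multiple of $k$. But $k^\dagger\in U_k$ and $k\cdot k^\dagger=q\ne0$. Hence $\mu=0$ and $U_k=U$.

If $\dim V_\xi=2$, then $U_{ta'}=U$ by \eqref{eq:gen2}. Taking $b=ta'$ and $b'=v=k$ in \eqref{eq:bracket} gives $U_{k+ta'}=U$.

Thus $U_k=U$ for a dense set of $k\in H$. The trigonometric polynomials with these frequencies are dense in $C(H,U)$ for locally uniform convergence. So $\mathcal L$ contains every Lipschitz field $H\to U$.

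\emph{Step 5: conclusion.} Let $\Omega$ be compact. After a translation, $\Omega\subset\{0\le y\le M\}$. In Step 2 take $Y_j=\widetilde Y(\,\cdot+t_ja)$ and refine the levels. In the limit we obtain $G\in\mathcal S$ that slides each point of $\Omega$ along its integral curve of $X$ down to $H$. A curved ridge function $f$ satisfies $f=f|_H\circ G$ on $\Omega$, and Lemma~\ref{lem:hyper} completes the proof.
\end{proof}

\begin{cor}\label{cor:mono}
\begin{enumerate}
\item Let $u\ne0$ have a spectral zero, and let $f\in C(\R^d)$ be nondecreasing along $u$. Then $g\circ f$ is approximable for every $g\in C(\R)$.
\item For every compact $\Omega\subset\R^d$, the functions $F(x)+\gamma x_0$, with $F\in\mathcal H$ and $\gamma\in\R$, are dense in $C(\Omega)$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Compose $f$ with the nearest-point projection onto a large rectangular box with one axis parallel to $u$, mollify, and add $\eps\,u\cdot x$. We may thus assume that $f$ is smooth, with bounded first and second derivatives and with $\inf\partial_uf>0$. Choose $\xi$ with $u\perp V_\xi$, and a unit vector $a\in V_\xi$. The field $X=a-(\partial_af/\partial_uf)\,u$ is transversal and satisfies $P_\xi X=a$. The function $g\circ f$ is constant along it.

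(2) If $f$ is Lipschitz, then $f-\gamma x_0$ is nondecreasing along $u=e_0-e_1$ for $\gamma$ sufficiently negative. Since $\widehat u(0)=0$, part (1) applies.
\end{proof}

\begin{rem}[Fully connected networks]\label{rem:fc}
A fully connected ReLU network of width $d$ can perform any cut on a compact set \cite{kmp}. The Euler scheme of Step 3 then works for any unit vector $a$ and any $a',v\perp a$, if we use the direction $(1+\tau\,a'\cdot v)a-v/\tau$. The fields $(a'\cdot\bar x-\beta)_+v$ span a dense subspace of $C(a^\perp,a^\perp)$. So the proofs above show that these networks approximate the curved ridge functions along \emph{every} transversal field, and the functions $g\circ f$ with $f$ nondecreasing along \emph{any} $u\ne0$.
\end{rem}

\subsection{Impossibility without a straight mode}

We now show that the spectral hypotheses cannot be removed. The next lemma holds uniformly in the depth.

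\begin{lem}[Escape paths]\label{lem:escape}
Let $F=\ell\circ G$ be as in Lemma~\ref{lem:normal}, and let $n>4d$. Suppose that $F$ is not affine on the ball $B(0,n^2)$. Then there are a ball $D\subset B(0,n^2+2n)$ of radius $n$, a frequency $\xi$, and a unit vector $a\in V_\xi$ with the following property. Every $x\in D$ is joined to $\partial D$ by a polygonal path in $D$ on which $F$ is constant, and for each edge $v$ of this path, the angle between $P_\xi v$ and $a$ is at most $\arcsin(2\sqrt{d/n})$.
\end{lem}

\begin{proof}
Let the cuts, in order of application, be onto $\{a_j\cdot x\le\beta_j\}$ with $|a_j|=1$. Since $F$ is not affine on $B(0,n^2)$, there is a first index $k$ with $\beta_k<n^2$. Let $D$ be the closed ball of radius $n$ about $(n^2+n)a_k$. For $x\in D$ we have $a_k\cdot x>\beta_k$, so
\[
j(x)=\min\{j:a_j\cdot x\ge\beta_j\}\le k.
\]
If $j=j(x)<k$, then $n^2\le a_j\cdot x\le(n^2+n)\,a_j\cdot a_k+n$. In all cases, therefore, $|a_{j(x)}-a_k|\le2/\sqrt n$.

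Choose $\xi$ with $|P_\xi a_k|\ge1/\sqrt d$, and let $a$ be the unit vector along $P_\xi a_k$. By \eqref{eq:dagger}, the vector $P_\xi a_{j(x)}^\dagger$ is a positive multiple of $P_\xi a_{j(x)}$. So it satisfies the angle bound.

Starting at $x$, move in the direction $a_j^\dagger$, where $j=j(x)$, until the path reaches $\partial D$ or the index drops. The first $j-1$ cuts fix this segment, and the $j$-th collapses it to a point. Hence $F$ is constant on it. Repeat from the endpoint. The index can drop only finitely often, so the path reaches $\partial D$.
\end{proof}

We shall apply the lemma to a sequence $F_n$ with $n\to\infty$. Along a subsequence, $\xi$ is constant and the unit vectors converge to some $a\in V_\xi$. Then:
\begin{equation}\label{eq:mono}
\begin{gathered}
\text{if $L\in V_\xi$ and $L\cdot a>0$, then for large $n$ in the subsequence}\\
\text{$L\cdot x$ is nondecreasing along the escape paths of $F_n$.}
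\end{gathered}
\end{equation}

\begin{thm}\label{thm:neg}
Let $X$ be a $\Z^d$-periodic transversal field with a forward orbit that is dense in $\T^d=\R^d/\Z^d$. All curved ridge functions along $X$ are approximable if and only if $X$ has a straight mode.
\end{thm}

\begin{proof}
One direction is Theorem~\ref{thm:pos}. For the other, suppose that all curved ridge functions are approximable but that there is no straight mode. Let $\gamma$ be an integral curve with dense forward orbit. Put $Z_n=\Z^d\cap B(0,2n^2)$ and
\[
f_n(x)=\operatorname{dist}\big(\Phi(x),\Phi(\gamma(0)+Z_n)\big).
\]
This is a nonnegative curved ridge function. Its zero set consists of the finitely many integral curves $\gamma+\omega$ with $\omega\in Z_n$. In particular, it is not affine on $B(0,n^2)$ when $n$ is large.

Take $F_n$ in normal form and very close to $f_n$ on $B(0,n^2+2n)$. Then $F_n$ is not affine on $B(0,n^2)$. Moreover, any path in $B(0,n^2+2n)$ that starts on one of the curves $\gamma+\omega$, and on which $F_n$ is constant, stays within $1/n$ of that curve. Let $D_n$, $\xi$ and $a$ be as in Lemma~\ref{lem:escape} and \eqref{eq:mono}.

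Since $P_\xi X$ is not confined to a ray, the set of $L\in V_\xi$ for which $L\cdot X$ takes both signs is nonempty, open and symmetric. Choose such an $L$ with $L\cdot a>0$. By density of the orbit, $L\cdot\gamma'$ is positive at some time and negative at a later time. Hence there are $t_1<t_2<t_3$ with
\[
L\cdot\gamma(t_2)>\max\{L\cdot\gamma(t_1),\,L\cdot\gamma(t_3)\}.
\]
For large $n$, choose $\omega\in Z_n$ such that $\gamma(t_2)+\omega$ is within $\sqrt d$ of the centre of $D_n$. The escape path from this point reaches distance $n-\sqrt d$ while staying within $1/n$ of $\gamma+\omega$. Since $\gamma'$ is bounded and $\theta\cdot\gamma'\ge1$, the path meets the hyperplane $\gamma(t_i)+\omega+\theta^\perp$ for $i=1$ or $i=3$. It does so within $O(1/n)$ of $\gamma(t_i)+\omega$. This contradicts \eqref{eq:mono}.
\end{proof}

The same lemma gives a test for individual functions.

\begin{defn}
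A continuous function has \emph{periodic slope} if it is the sum of a linear function and a function that is periodic under a lattice of full rank. A vector $L$ \emph{traps} $f$ if there are a bounded open set $O$ and a point $x\in O$ such that $L\cdot x'<L\cdot x$ for every $x'\in\partial O$ with $f(x')=f(x)$.
\end{defn}

\begin{lem}[Traps]\label{lem:traps}
Let $f$ be approximable, not affine, and of periodic slope. Then there are $\xi$ and a unit vector $a\in V_\xi$ such that no $L\in V_\xi$ with $L\cdot a>0$ traps $f$.
\end{lem}

\begin{proof}
Take $F_n$ in normal form within $1/n$ of $f$ on $B(0,n^2+2n)$. For large $n$ it is not affine on $B(0,n^2)$. Let $D_n,\xi,a$ be as above, and let $L\in V_\xi$ with $L\cdot a>0$.

Let $O$ be bounded and open, and let $x\in O$. For large $n$, some lattice translate $\overline O+\omega_n$ lies inside $D_n$. The escape path from $x+\omega_n$ passes through a point $x_n+\omega_n$ with $x_n\in\partial O$. Then $|f(x_n)-f(x)|\le2/n$, and $L\cdot x_n\ge L\cdot x$ by \eqref{eq:mono}. A limit point of $(x_n)$ shows that $(O,x)$ is not a trap for $L$.
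\end{proof}

\begin{thm}\label{thm:sums}
Let $f(x)=\sum_{j=1}^mg_j(a_j\cdot x)$, where $a_1,\dots,a_m$ are linearly independent and each $g_j\in C(\R)$ has periodic slope. Then $f$ is approximable if and only if it is constant along some nonzero vector, or nondecreasing along some nonzero vector with a spectral zero.
\end{thm}

\begin{proof}
Each condition is sufficient, by Theorem~\ref{thm:pos} and Corollary~\ref{cor:mono}. Suppose that both fail. Then $m=d$, no $g_j$ is constant, and at most one $g_j$ is affine. In particular, $f$ is not affine.

Let $A_j$ be the interval of slopes of chords of $g_j$. Let $B$ be the relative interior of the convex set $\{\sum t_ja_j:t_j\in A_j\}$. At most one $A_j$ is a point, and that point is nonzero. So the cone $(0,\infty)B$ is open.

Suppose that some mode $V_\xi$ misses $B$. Separation then gives $u\ne0$ with $u\perp V_\xi$ and $u\cdot B\ge0$. Each difference quotient of $f$ along $u$ has the form $u\cdot\sum t_ja_j$ with $t_j\in A_j$. So $f$ is nondecreasing along $u$, contrary to assumption.

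Hence every $V_\xi$ meets $B$. Given a unit vector $a\in V_\xi$, the openness of the cone lets us choose $L=\sum t_ja_j\in B\cap V_\xi$ with $L\cdot a\ne0$. By Lemma~\ref{lem:traps}, it remains to show that both $L$ and $-L$ trap $f$.

If $g_j$ is not affine, then $t\mapsto g_j(t)-t_jt$ has chords of positive and of negative slope, and they recur periodically. So on some compact interval its minimum is strictly less than its values at both ends. In the coordinates $a_j\cdot x$, let $O$ be the product of the interiors of these intervals, and let $x$ be a point made of minimizers. If some $g_j$ is affine, take that coordinate of $x$ to be $0$, with an interval about $0$ so long that $f\ne f(x)$ on the two corresponding faces.

On all other faces of $O$ we have $f(x')-L\cdot x'>f(x)-L\cdot x$. So $L$ traps $f$. Using maxima in place of minima shows that $-L$ does too.
\end{proof}

\begin{cor}[Monotone functions]\label{cor:iff}
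Let $u\ne0$. All continuous functions that are nondecreasing along $u$ are approximable if and only if $u$ has a spectral zero. In particular, for every $d\ge2$, some fully connected ReLU network of width $d$ is not approximable by periodic CNNs.
\end{cor}

\begin{proof}
Sufficiency is Corollary~\ref{cor:mono}. Let $u$ have full spectrum, and let $a_1,\dots,a_{d-1}$ be a basis of $u^\perp$. For $\lambda>0$, the function $f(x)=u\cdot x+\lambda\sum_j\sin(a_j\cdot x)$ is not constant along any direction. It is nondecreasing along $u'$ exactly when $u\cdot u'\ge\lambda\sum_j|a_j\cdot u'|$. For large $\lambda$, these $u'$ form a narrow cone about $u$ whose nonzero elements have full spectrum. By Theorem~\ref{thm:sums}, $f$ is not approximable.

By Remark~\ref{rem:fc}, $f$ is a locally uniform limit of fully connected networks of width $d$. So one of these networks is not approximable.
\end{proof}

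\begin{rem}[Geometric intuition]
A network of width $d$ shaves a convex body down, cut by cut, and its output is constant along the paths on which the shavings are pushed. A large convex body is nearly flat somewhere. There the relation $v=a^\dagger$ fixes the direction of motion in every mode where the normal is not small, and there is always such a mode. In the modes where the normal vanishes, tiny tilts of the cut cause large sideways motions. Lemma~\ref{lem:markers} shows that these motions can be steered.
\end{rem}

\subsection{A concrete counterexample}

We now show that no criterion for approximability can be stated in terms of the Fourier support of the target. For $\lambda>0$, put
\[
f_\lambda(x)=2\pi x_0+\lambda\sum_{k=1}^{d-1}\sin2\pi x_k,\qquad \Psi_\lambda=\cos f_\lambda\in C(\T^d).
\]

\begin{prop}
The function $\Psi_\lambda$ is approximable if and only if $\lambda\le1$.
\end{prop}

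\begin{proof}
The function $f_\lambda$ is nondecreasing along $u$ exactly when $u_0\ge\lambda\sum_{k\ge1}|u_k|$. If $\lambda\le1$, take $u=e_0-e_1$ in Corollary~\ref{cor:mono}.

If $\lambda>1$, every such $u\ne0$ satisfies $|\widehat u(\xi)|\ge u_0-\sum_{k\ge1}|u_k|>0$ for all $\xi$. The proof of Theorem~\ref{thm:sums} then gives, for each unit vector $a$ in each mode, a vector $L$ in that mode with $L\cdot a>0$ that traps $f_\lambda$. The local extrema used there are now strict, so the box $O$ can be made arbitrarily small. Near $x$, the level sets of $f_\lambda$ and $\Psi_\lambda$ through $x$ coincide. Hence $L$ traps $\Psi_\lambda$, and Lemma~\ref{lem:traps} applies.
\end{proof}

We have $e^{i\lambda\sin t}=\sum_mJ_m(\lambda)e^{imt}$, and no Bessel function $J_m$ vanishes on $(0,2]$. So $\Psi_1$ and $\Psi_2$ have the same Fourier support, namely $\{\pm1\}\times\Z^{d-1}$, which generates $\Z^d$. The first function is approximable and the second is not. Fully connected networks of width $d$ approximate both.

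The failure is also visible on a single fundamental domain. By rescaling, for all large integers $n$ the function $\Psi_2(nx)$ has positive uniform distance from $\mathcal H$ on $[0,1]^d$. The function $\Psi_1(nx)$ has distance zero.

\paragraph{Summary.}
Periodic CNNs uniformly approximate much more than ridge functions. Their closure contains every Lipschitz function up to a multiple of one coordinate, and it contains periodic functions whose frequencies generate the full lattice. It is nevertheless smaller than the closure of fully connected networks of the same width. For curved ridges, monotone functions and sums of ridge functions, the boundary is given by explicit conditions on the Fourier modes of input directions.

\section{Further Questions and Future Work}

\begin{itemize}
\item \textbf{Rates.} Lemma~\ref{lem:markers} uses nested limits and gives no useful bound on the depth. How many layers does the skip-connected network of Corollary~\ref{cor:mono} need for uniform error $\eps$ on Lipschitz functions?

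\item \textbf{The whole closure.} Suppose that a function of periodic slope is a limit of fully connected networks of width $d$ and satisfies the conclusion of Lemma~\ref{lem:traps}. Must it be approximable?

\item \textbf{Fields without a dense orbit.} What replaces Theorem~\ref{thm:neg} when different orbits move in opposite senses along the same line of a mode?

\item \textbf{A fixed domain.} Our lower bounds use large domains or, equivalently, rapidly oscillating targets. On a small domain the curvature of the shaved body can also be exploited. Which curved ridges are approximable on a given convex set?
\end{itemize}

\end{document}
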